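# Redrawing the nonlinearity removes the spurious solutions of the FastICA algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** With the nonlinearities "tanh" and "Gauss", one-unit FastICA can be attracted to a vector that extracts no source. The "kurtosis" nonlinearity has no such attractor, but it cannot see sources whose fourth cumulant vanishes. We show that both defects disappear when the nonlinearity is drawn afresh, at every iteration, from an explicit Gaussian process. Fix $p\in(2,3)$, and take any independent sources with finite $p$th moments, not all Gaussian. The algorithm then converges almost surely to a demixing vector, from every initial iterate outside finitely many hyperplanes. Nothing is assumed about cumulants, symmetry or densities. For $d$ identically distributed sources, $O(\log d+\log\log(1/\varepsilon))$ iterations give accuracy $\varepsilon$ with high probability, uniformly over all source distributions. The empirical algorithm is consistent, and $\sqrt N$-consistent under $2p$ moments. In the second part we show that global convergence for all sources is impossible with finitely many nonlinearities, whatever the switching rule. It is also impossible for a centered Gaussian nonlinearity whose derivative has bounded variance, so the condition $p>2$ is sharp.

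## 1. Introduction

Independent component analysis (ICA) recovers independent source signals from linear mixtures of them. Its best known algorithm is FastICA, due to Hyvärinen and Oja [1, 2]. In the one-unit version, the user chooses a scalar function $g$, called the nonlinearity, and iterates
$$\mathbf w\leftarrow \mathbb E[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf w-g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x],$$
normalizing after each step. The iterates should approach a *demixing vector*, that is, a vector $\mathbf w$ for which $\mathbf w^{\mathsf T}\mathbf x$ is a source up to sign. Any other limit is a *spurious solution*.

Wei [3] studied these limits systematically. He found bimodal sources for which "tanh" and "Gauss" have spurious attractive fixed points. With five such sources, "Gauss" failed in more than half of his trials. He asked for nonlinearities other than "kurtosis" that are free of this defect, and every candidate he tested failed.

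The available global guarantees restrict the sources. For "kurtosis", the fourth cumulants must exist and be nonzero [1, 3, 4]. Belkin, Rademacher and Voss [5] prove convergence from almost every start for orthogonally decomposable contrasts with a hidden convexity. This covers a cumulant of any given order, provided that it does not vanish. Kumar, Sarkar, Bickel and Bean [6] use the logarithm of the characteristic function, and their global result requires a third derivative of constant sign on each half-line. Nonlinearities can also be selected from a list [7] or learned from the data [8], with the aim of improving accuracy. To our knowledge, no choice of nonlinearity has been shown to give global convergence for arbitrary non-Gaussian sources, even bounded ones.

In this work we obtain such a guarantee by changing the nonlinearity at every iteration. Two observations in [3] explain why this might help and why it is delicate. First, the demixing vectors are fixed points for every nonlinearity, so changing the nonlinearity does not disturb them. Second, the equal mixture of two identically distributed sources is also a fixed point for every nonlinearity. No randomization can move this point, and it has to be made repelling for all distributions at once.

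We draw $g'$ from a low-pass filtered fractional Brownian motion, independently of the data. Our main result, Theorem 9, says that FastICA then converges almost surely to a demixing vector for all sources with slightly more than two moments. Theorem 10 bounds the number of iterations for identically distributed sources, with constants independent of the distribution. Theorem 11 treats finite samples. Proposition 12 and Theorem 13 show that two simpler schemes cannot achieve this.

Several ingredients have precedents. Derivatives of the log-characteristic function are the basis of the spectral methods of Yeredor [9] and of Goyal, Vempala and Xiao [10]; the latter evaluate them at random points. Blanchard et al. [11] apply the FastICA update with many nonlinearities, including sinusoids, to find a non-Gaussian subspace. Gaussian test functions with a power-law spectrum appear in Brownian distance covariance [12]. Our Lemma 2 plays, for variances, the role that hidden convexity plays in [5].

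Section 2 describes the model and the algorithm. Section 3 proves convergence. Section 4 investigates the spurious solutions of other schemes, and Section 5 concludes.

## 2. ICA data model and method

Vectors and matrices are written in boldface, and $\mathcal S$ is the unit sphere of $\mathbb R^d$. The letters $C$ and $c$ denote positive constants that may change from line to line.

### 2.1 ICA data model

We observe $\mathbf x=\mathbf A\mathbf s$, where $\mathbf s=(s_1,\dots,s_d)^{\mathsf T}$ has independent components. After centering and whitening, $\mathbb E\mathbf s=0$, $\mathrm{Cov}(\mathbf s)=\mathbf I$, and $\mathbf A=(\mathbf a_1,\dots,\mathbf a_d)$ is orthogonal. FastICA commutes with orthogonal changes of coordinates, so in the analysis we take $\mathbf A=\mathbf I$. The *support* of $\mathbf w$ is $\{j:w_j\ne0\}$. We denote by $\mathcal I$ the set of indices of the non-Gaussian sources.

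Let $\varphi_j$ be the characteristic function of $s_j$, and let $\varphi_{\mathbf w}(t)=\prod_j\varphi_j(w_jt)$ be that of $\mathbf w^{\mathsf T}\mathbf x$. Since $\operatorname{Re}\varphi_j(t)\ge1-t^2/2$, we may define
$$\eta_j(t)=t+\frac{\varphi_j'(t)}{\varphi_j(t)},\qquad |t|\le1 .$$
This function is continuous, and $|\eta_j|$ is even. If $j\notin\mathcal I$, then $\eta_j\equiv0$. If $j\in\mathcal I$, then $\eta_j$ does not vanish identically on any interval $(0,T)$. Indeed, we would otherwise have $\varphi_j(t)=e^{-t^2/2}$ near $0$, so $s_j$ would have the Gaussian moments and would be Gaussian.

### 2.2 Random nonlinearity

Fix $p\in(2,3)$ and put
$$\lambda=p-1\in(1,2),\qquad m(t)=(1-t^2)\,t^{-1-2\lambda}.$$
Given independent Brownian motions $B_1,B_2$, define
$$g(y)=\int_0^1(\cos ty-1)\sqrt{m(t)}\,dB_1(t)+\int_0^1(\sin ty-ty)\sqrt{m(t)}\,dB_2(t).\tag{1}$$

Let $H$ be the space $L^2((0,1),m\,dt;\mathbb C)$, regarded as a real Hilbert space. The map
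$$W(\xi)=\int_0^1\operatorname{Re}\xi\,\sqrt m\,dB_1+\int_0^1\operatorname{Im}\xi\,\sqrt m\,dB_2$$
is a linear isometry from $H$ onto a space of centered Gaussian variables. We have $g(y)=W(e_y)$, where $e_y(t)=e^{\mathrm ity}-1-\mathrm ity$.

Expanding the exponential gives $g(y)=\sum_{k\ge2}W((\mathrm it)^k)\,y^k/k!$. The variables $W((\mathrm it)^k)$ have bounded variances. So this series is almost surely an entire function, and $g'(y)=W(\partial_ye_y)$. The bounds $|e_y(t)|\le2\min(t^2y^2,t|y|)$ and $|\partial_ye_y(t)|\le t\min(t|y|,2)$, with the substitution $u=t|y|$, give
$$\|e_y\|_H\le C|y|^{p-1},\qquad\|\partial_ye_y\|_H\le C|y|^{p-2}.\tag{2}$$

### 2.3 FastICA algorithm

For a given nonlinearity $g$, write
$$\boldsymbol h(\mathbf w)=\mathbb E_{\mathbf x}\big[g'(\mathbf w^{\mathsf T}\mathbf x)\mathbf w-g(\mathbf w^{\mathsf T}\mathbf x)\mathbf x\big].\tag{3}$$
The algorithm that we study is the following.

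1. Choose $\mathbf w^{(0)}\in\mathcal S$.
2. For $n=0,1,\dots$, draw a new independent copy of (1), and use it to compute $\mathbf w^{(n+1)}=\boldsymbol h(\mathbf w^{(n)})/\|\boldsymbol h(\mathbf w^{(n)})\|$.

The iterates form a Markov chain. We write $\mathbf w^+$ for the iterate that follows $\mathbf w$, and $P(\mathbf w,\cdot)$ for its law. As usual for FastICA, convergence is understood up to sign.

### 2.4 Sets of interest

For distinct $j,k\in\mathcal I$ and $r,r'>0$, write $r\rightsquigarrow_{jk}r'$ if
$$|\eta_j(rt)|=r'\,|\eta_k(t)|\quad\text{for all sufficiently small }t>0 .$$
We use four subsets of $\mathcal S$.

- $\mathbb D=\{\pm\mathbf a_j:j\in\mathcal I\}$ is the set of demixing vectors.
- $\mathbb L$ is the random set of accumulation points of $(\mathbf w^{(n)})$.
- $\mathbb F$ consists of the vectors $\mathbf v$ with support in $\mathcal I$ such that the function $|\eta_j(v_jt)/v_j|$, $0<t<1$, is the same for all $j$ in the support. It takes the place of the set of fixed points.
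- $\mathbb T$ is the set of exceptional initial iterates. It consists of the $\mathbf w$ that vanish on $\mathcal I$, and of the $\mathbf w$ for which $w_jw_k\ne0$ and $|w_j/w_k|\rightsquigarrow_{jk}|w_j/w_k|$ for some distinct $j,k\in\mathcal I$.

The definitions give $\mathbb D\subset\mathbb F$ and $\mathbb F\setminus\mathbb D\subset\mathbb T$. Our goal is the inclusion $\mathbb L\subset\mathbb D$.

## 3. Demixing vectors of ICA and limit points of the algorithm

### 3.1 Assumptions

Throughout this section we assume only
$$\mathcal A_1:\ \ \mathbb E|s_j|^p<\infty\ \text{ for all }j;\qquad\qquad\mathcal A_2:\ \ \mathcal I\ne\emptyset .$$

### 3.2 Characterization of one iteration

**Lemma 1.** *For each $\mathbf w\in\mathcal S$, the vector $\boldsymbol h(\mathbf w)$ is almost surely well defined, and*
$$h_j(\mathbf w)=W(\xi_j(\mathbf w)),\qquad \xi_j(\mathbf w)(t)=\mathrm i\,\varphi_{\mathbf w}(t)\,\eta_j(w_jt).$$
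*The maps $\xi_j:\mathcal S\to H$ are continuous.*

*Proof.* Put
$$\Xi(\mathbf w,\mathbf x)=(\partial_ye_y)\,\mathbf w-e_y\,\mathbf x\in H^d,\qquad y=\mathbf w^{\mathsf T}\mathbf x .\tag{4}$$
This map is continuous, and by (2) its norm is at most $C(1+\|\mathbf x\|)^p$. By $\mathcal A_1$ and Fubini's theorem, the expectation (3) exists almost surely and commutes with $W$. Dominated convergence gives continuity. The $j$th component of $\mathbb E\,\Xi$ is
$$\mathrm itw_j\varphi_{\mathbf w}(t)-\mathbb E\big[s_je^{\mathrm it\mathbf w^{\mathsf T}\mathbf s}\big].$$
By independence, the last expectation equals $-\mathrm i\varphi_{\mathbf w}(t)\varphi_j'(w_jt)/\varphi_j(w_jt)$. ∎

Thus $\boldsymbol h(\mathbf w)$ is a centered Gaussian vector. Let $\sigma_j(\mathbf w)=\|\xi_j(\mathbf w)\|_H$ be the standard deviation of $h_j(\mathbf w)$. It is positive exactly when $j\in\mathcal I$ and $w_j\neq0$. With the notation
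$$\|f\|_{\omega,T}^2=\int_0^T|f(t)|^2\,\omega(t)\,\frac{dt}{t^{1+2\lambda}},\qquad\omega_{\mathbf w}(t)=(1-t^2)|\varphi_{\mathbf w}(t)|^2,$$
we have $\sigma_j(\mathbf w)=\|\eta_j(|w_j|\,\cdot)\|_{\omega_{\mathbf w},1}$. The next lemma is the reason for our choice of $m$.

**Lemma 2.**

(a) *The weight $\omega_{\mathbf w}$ is positive and nonincreasing on $(0,1)$.*

(b) *If $\omega\ge0$ is nonincreasing on $(0,T)$ and $0<r\le1$, then $\|f(r\,\cdot)\|_{\omega,T}\le r^\lambda\|f\|_{\omega,T}$.*

(c) *We have $\sigma_j(\mathbf w)\le C|w_j|^\lambda$.*

*Proof.* (a) Let $X$ be the difference of two independent copies of $\mathbf w^{\mathsf T}\mathbf x$, and put $\psi(t)=|\varphi_{\mathbf w}(t)|^2=\mathbb E\cos tX$. Since $\mathbb EX^2=2$, we have $\psi\ge1-t^2$ and $|\psi'|\le2t$. Hence $\omega_{\mathbf w}'=-2t\psi+(1-t^2)\psi'\le0$.

(b) Substituting $u=rt$ gives
$$\|f(r\,\cdot)\|_{\omega,T}^2=r^{2\lambda}\int_0^{rT}|f(u)|^2\,\omega(u/r)\,u^{-1-2\lambda}du,$$
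and $\omega(u/r)\le\omega(u)$.

(c) Since $|\varphi_j|\ge1/2$ on $(0,1)$, we have $\omega_{\mathbf w}\le4\omega_{\mathbf a_j}$. By (b), $\sigma_j(\mathbf w)\le2\sigma_j(\mathbf a_j)|w_j|^\lambda$. ∎

Part (b) says that the standard deviations amplify large coordinates at least as strongly as a power iteration of degree $\lambda$, however much $\eta_j$ oscillates. We must show that the fluctuations cannot undo this. Put $c_\kappa=1/\cos(\pi\kappa/2)$.

**Lemma 3.** *Let $(X,Y)$ be a centered Gaussian pair with $\operatorname{Var}Y>0$, and let $R=X/Y$. There is a complex number $z$, called the parameter of $R$, such that*
$$|z-u|^2=\operatorname{Var}(X-uY)/\operatorname{Var}Y\qquad\text{for all }u\in\mathbb R,$$
*and, for $0<|\kappa|<1$,*
$$\mathbb E|R|^\kappa\le c_\kappa|z|^\kappa,\qquad\mathbb E|R-1/R|^\kappa\le c_\kappa|z-1/z|^\kappa .$$

*Proof.* Write $X=aY+bY'$, where $b\ge0$ and $Y'$ is an independent copy of $Y$. Then $z=a+\mathrm ib$ satisfies the identity. If $b=0$, then $R=z$ and the inequalities are trivial.

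If $b>0$, then $R$ is a Cauchy variable, and its law is the harmonic measure of the upper half-plane at $z$. We use the classical argument for Kolmogorov's inequality on conjugate functions. Both $F(\zeta)=\zeta$ and $F(\zeta)=\zeta-1/\zeta$ map the upper half-plane into itself. So $\operatorname{Re}(F/\mathrm i)^\kappa$ is harmonic and lies between $|F|^\kappa/c_\kappa$ and $|F|^\kappa$. A positive harmonic function dominates the Poisson integral of its boundary values, which gives both inequalities. ∎

The loss $c_\kappa=1+O(\kappa^2)$ is of second order in $\kappa$, while the gain $\lambda^{-\kappa}$ is of first order. For the rest of this section we fix $\kappa\in(0,1)$, depending only on $p$, such that
$$c_\kappa\lambda^{-\kappa}<1.\tag{5}$$

### 3.3 Characterization of $\mathbb T$ and $\mathbb F$

**Lemma 4.** *If $r_1\rightsquigarrow_{jk}r_1'$, $r_2\rightsquigarrow_{jk}r_2'$ and $r_1\le r_2$, then*
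$$r_2'/r_1'\ge(r_2/r_1)^\lambda .\tag{6}$$
*Consequently $\mathbb T$ lies in a finite union of hyperplanes, and two points of $\mathbb F$ with the same support differ only in the signs of their coordinates.*

*Proof.* For small $T$ we have $0<\|\eta_k\|_{1,T}<\infty$. Lemma 2(b), with $f=\eta_j(r_2\,\cdot)$ and $r=r_1/r_2$, gives
$$r_1'\|\eta_k\|_{1,T}\le(r_1/r_2)^\lambda\, r_2'\,\|\eta_k\|_{1,T},$$
which is (6). Since $\lambda>1$, each pair $(j,k)$ admits at most one $r$ with $r\rightsquigarrow_{jk}r$. Both consequences follow. ∎

**Lemma 5.** *If $\mathbf w\notin\mathbb T$, then almost surely $\boldsymbol h(\mathbf w)\ne0$, the support of $\mathbf w^+$ lies in $\mathcal I$, and $\mathbf w^+\notin\mathbb T$.*

*Proof.* The first two claims follow from Lemma 1. Suppose that $r\rightsquigarrow_{jk}r$ and that $|h_j|=r|h_k|\ne0$ with positive probability. Then $w_jw_k\ne0$. One of the Gaussian variables $h_j\pm rh_k$ has an atom at $0$, so it vanishes identically. Lemma 1 then gives $|w_j/w_k|\rightsquigarrow_{jk}r$, and (6) forces $|w_j/w_k|=r$. This contradicts $\mathbf w\notin\mathbb T$. ∎

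### 3.4 Characterization of $\mathbb L$

Let $\mathbf w^{(0)}\notin\mathbb T$. The Gaussian coordinates vanish from the first iteration on, so in the proofs of this subsection we discard them and suppose that $\mathcal I=\{1,\dots,d\}$.

The covariance matrix $\boldsymbol\Sigma(\mathbf w)$ of $\boldsymbol h(\mathbf w)$ is then continuous and nonzero on $\mathcal S$. Hence $P(\mathbf w,\cdot)$ is weakly continuous in $\mathbf w$. Its topological support is the set $\mathcal R(\mathbf w)$ of unit vectors in the range of $\boldsymbol\Sigma(\mathbf w)$. Call a set $K$ *invariant* if $\mathcal R(\mathbf w)\subset K$ for all $\mathbf w\in K$.

**Lemma 6.** *Almost surely, $\mathbb L$ is invariant.*

*Proof.* Fix a countable base of open sets. By Lévy's conditional Borel–Cantelli lemma, almost surely every basic set $O$ with $\sum_nP(\mathbf w^{(n)},O)=\infty$ is visited infinitely often. Let $\mathbf v\in\mathbb L$ and $\mathbf u\in\mathcal R(\mathbf v)$. For each basic set $O$ containing $\mathbf u$,
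$$\liminf_{\mathbf w\to\mathbf v}P(\mathbf w,O)\ge P(\mathbf v,O)>0 .$$
So the series diverges, and $\mathbf u\in\mathbb L$. ∎

**Lemma 7.** *Let $K$ be nonempty, compact and invariant. Let $\Lambda$ be minimal, for inclusion, among the supports of its elements. Then every point of $K$ with support contained in $\Lambda$ belongs to $\mathbb F$.*

*Proof.* These points form a compact invariant set $K_\Lambda$, and all of them have support exactly $\Lambda$. Let $\mathbf w\in K_\Lambda$. If $\boldsymbol\Sigma(\mathbf w)$ had rank at least two, then $\mathcal R(\mathbf w)$ would contain a vector with smaller support. So $\mathcal R(\mathbf w)=\{\pm\mathbf w'\}$ for some $\mathbf w'\in K_\Lambda$.

There is nothing more to prove if $|\Lambda|=1$. Otherwise take distinct $j,k\in\Lambda$, and put $r(\mathbf w)=|w_j/w_k|$. Since $h_j=(w_j'/w_k')h_k$ almost surely, Lemma 1 gives
$$|\eta_j(w_jt)|=r(\mathbf w')\,|\eta_k(w_kt)|,\qquad0<t<1.\tag{7}$$
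In particular $r(\mathbf w)\rightsquigarrow_{jk}r(\mathbf w')$.

Let $0<r_1\le r_2<\infty$ be the extreme values of $r$ on $K_\Lambda$. The corresponding values $r_1',r_2'$ lie in $[r_1,r_2]$, so (6) gives $r_2/r_1\ge(r_2/r_1)^\lambda$. Therefore $r$ is constant on $K_\Lambda$. Equation (7), for all pairs $j,k$, now says that $\mathbf w\in\mathbb F$. ∎

It remains to study the chain near $\mathbb F$. Let $\mathbf v\in\mathbb F$ have support $\Lambda$, fix $k\in\Lambda$, and put
$$\mathcal N=\big\{\mathbf w\in\mathcal S:\ \big||w_l|-|v_l|\big|<\delta\text{ for all }l\big\},\qquad U(\mathbf w)=\sum_{l\notin\Lambda}|w_l/w_k|^{1/2}.$$
If $|\Lambda|\ge2$, fix also $j\in\Lambda\setminus\{k\}$ and put
$$r=|v_j/v_k|,\qquad q(\mathbf w)=\frac{|w_j|}{r|w_k|},\qquad V(\mathbf w)=|q-1/q|^{-\kappa}.$$
The next lemma shows that the coordinates outside $\Lambda$ keep shrinking, while the ratio $|w_j/w_k|$ is driven away from $r$.

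**Lemma 8.** *If $\delta$ is small enough, there is $\rho<1$ such that, for all $\mathbf w\in\mathcal N$:*

(a) $\mathbb E\,U(\mathbf w^+)\le U(\mathbf w)/2$;

(b) *if $|\Lambda|\ge2$ and $q(\mathbf w)\ne1$, then $\mathbb E\,V(\mathbf w^+)\le\rho V(\mathbf w)$.*

*Proof.* (a) For small $\delta$ we have $\sigma_k\ge c$ on $\mathcal N$. For $l\notin\Lambda$, Lemmas 3 and 2(c) give
$$\mathbb E|h_l/h_k|^{1/2}\le\sqrt2\,(\sigma_l/\sigma_k)^{1/2}\le C|w_l|^{\lambda/2}\le C\delta^{(\lambda-1)/2}|w_l/w_k|^{1/2}.$$

(b) Let $z$ be the parameter of $R=h_j/(rh_k)$. Then $V(\mathbf w^+)=|R-1/R|^{-\kappa}$. Below, $o(1)$ refers to $\delta\to0$ and is uniform on $\mathcal N$.

Since $\mathbf v\in\mathbb F$, we have $|\eta_j(ru)|=r|\eta_k(u)|$ for $0<u<|v_k|$. Hence
$$|\eta_j(w_jt)|/r=|\eta_k(q|w_k|t)|\qquad\text{for }0<t<T:=\min(1,|v_j/w_j|).$$
Restrict the norm of $H$ to $(0,T)$, then apply the triangle inequality and Lemma 2(a,b). For both signs,
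$$\begin{aligned}\|\xi_j/r\pm\xi_k\|_H&\ge\Big|\,\|\eta_k(q|w_k|\,\cdot)\|_{\omega_{\mathbf w},T}-\|\eta_k(|w_k|\,\cdot)\|_{\omega_{\mathbf w},T}\Big|\\&\ge|q^\lambda-1|\;\|\xi_k\mathbf 1_{(0,T)}\|_H .\end{aligned}$$
Now $T=1+o(1)$, $q=1+o(1)$, and $\xi_k$ is continuous. Dividing by $\sigma_k$, we find that both $|z-1|$ and $|z+1|$ are at least
$$\mu=(\lambda+o(1))\,|q-1| .$$
Their sum is at least $2$, and $\mu\le1$ for small $\delta$. So their product is at least $\mu(2-\mu)$. Moreover $|z|=\sigma_j/(r\sigma_k)=1+o(1)$. It follows that
$$|z-1/z|\ge(2\lambda+o(1))|q-1|=(\lambda+o(1))\,|q-1/q| .$$
Lemma 3 with exponent $-\kappa$, together with (5), finishes the proof. ∎

Combining these lemmas gives the main result.

**Theorem 9.** *Assume $\mathcal A_1$ and $\mathcal A_2$, and let $\mathbf w^{(0)}\in\mathcal S\setminus\mathbb T$. Almost surely, all iterates are well defined, and there are a random index $k\in\mathcal I$ and a random $c>0$ such that*
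$$\min_\pm\|\mathbf w^{(n)}\pm\mathbf a_k\|\le\exp(-c\lambda^n)\qquad\text{for all large }n .$$
*In particular, this holds when $\mathbf w^{(0)}$ is drawn uniformly from $\mathcal S$.*

*Proof.* *Step 1: excursions.* Fix the support $\Lambda$ of a point of $\mathbb F$, with $\mathcal N,U,V$ as in Lemma 8. For $\ell\ge1$, let $\tau_\ell$ be the first time $n\ge\ell$ at which $\mathbf w^{(n)}\in\mathcal N$ and $U(\mathbf w^{(n)})\le4^{-\ell}$. Let $\tau_\ell'$ be the first later time at which the chain is outside $\mathcal N$. Three statements hold almost surely.

(i) *For all large $\ell$, if $\tau_\ell'<\infty$ then $U(\mathbf w^{(\tau_\ell')})\le2^{-\ell}$.* From time $\tau_\ell$ to time $\tau_\ell'$, $U$ is a nonnegative supermartingale. So the exceptional event has probability at most $2^{-\ell}$, and the Borel–Cantelli lemma applies.

(ii) *If $|\Lambda|\ge2$ and $\tau_\ell<\infty$, then $\tau_\ell'<\infty$.* By Lemma 5, $V(\mathbf w^{(\tau_\ell)})$ is finite. Also $V$ is bounded below by a positive constant on $\mathcal N$. By Lemma 8(b), the conditional probability of staying in $\mathcal N$ for $n$ more steps is at most $C\rho^nV(\mathbf w^{(\tau_\ell)})$.

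(iii) *If $\tau_\ell<\infty=\tau_\ell'$, then $U(\mathbf w^{(n)})=O((2/3)^n)$.* Indeed, Lemma 8(a) gives
$$\sum_n(3/2)^n\,\mathbb E\big[U(\mathbf w^{(\tau_\ell+n)});\ \tau_\ell+n<\tau_\ell'\big]<\infty .$$

*Step 2: convergence.* Take a trajectory for which $\mathbb L$ is invariant and (i)–(iii) hold for each of the finitely many supports. Let $\Lambda$ be a minimal support of an element of $\mathbb L$. By Lemmas 7 and 4, all points of $\mathbb L$ with support in $\Lambda$ belong to $\mathbb F$ and lie in the corresponding open set $\mathcal N$. Since $U$ vanishes at these points, every $\tau_\ell$ is finite.

Suppose that every $\tau_\ell'$ were finite. By (i), the points $\mathbf w^{(\tau_\ell')}$ would accumulate at a point of $\mathbb L\setminus\mathcal N$ with support in $\Lambda$, which is impossible. So some $\tau_\ell'$ is infinite. By (ii), $\Lambda$ is a singleton $\{k\}$. By (iii), $U_n:=U(\mathbf w^{(n)})$ tends to zero geometrically. Finally, $\min_\pm\|\mathbf w^{(n)}\pm\mathbf a_k\|\le U_n^2$.

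*Step 3: speed.* By Lemma 3 and Markov's inequality, $|h_l/h_k|$ exceeds $n^4\sigma_l/\sigma_k$ at step $n$ with probability at most $\sqrt2\,n^{-2}$. Almost surely this happens only finitely often, for all pairs $l,k$. By Lemma 2(c), $U_{n+1}\le Cn^2U_n^\lambda$ for large $n$.

We may suppose that $U_n>0$ for all $n$. With $L_n=-\log U_n$, iteration gives
$$\lambda^{-(n-n_0)}L_n\ge L_{n_0}-C\log n_0\qquad(n\ge n_0).$$
The right side is positive for large $n_0$, because $L_{n_0}\ge cn_0$. ∎

*Remark.* An exceptional set cannot be avoided. If $s_1$ and $s_2$ have the same law, no nonlinearity moves the point $(\mathbf a_1+\mathbf a_2)/\sqrt2$ other than by a sign.

*Remark.* A coordinate that is zero stays zero. After finding $\pm\mathbf a_k$, we may therefore restart from a uniform point of its orthogonal complement. By Theorem 9, this deflation recovers all non-Gaussian sources almost surely.

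For identically distributed sources, as in Table 1 of [3], the whole trajectory can be controlled uniformly in the distribution.

**Theorem 10.** *There are $C,c>0$, depending only on $p$, with the following property. If the sources have a common non-Gaussian law satisfying $\mathcal A_1$, and $\mathbf w^{(0)}$ is uniform on $\mathcal S$, then for all $n\ge1$,*
$$\mathbb P\Big(\operatorname{dist}(\mathbf w^{(2n)},\mathbb D)>\sqrt d\,\exp(-\lambda^n)\Big)\le Cd^2e^{-cn}.$$

*Proof.* See Appendix A. ∎

### 3.5 Practical situation

Suppose that we have $N$ independent observations of $\mathbf x$. We center and whiten them using their sample mean $\bar{\mathbf x}$ and sample covariance $\mathbf C_N$, and we replace the expectation in (3) by an average. The same sample is used at every iteration. Denote the resulting iterates by $\hat{\mathbf w}^{(n)}$, leaving an iterate unchanged if its update is zero.

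**Theorem 11.** *Assume $\mathcal A_1$ and $\mathcal A_2$, and start from a fixed point outside $\mathbb T$.*

(a) *For every $\varepsilon>0$, $\ \lim_{n\to\infty}\limsup_{N\to\infty}\mathbb P(\operatorname{dist}(\hat{\mathbf w}^{(n)},\mathbb D)>\varepsilon)=0$.*

(b) *If $\mathbb E\|\mathbf s\|^{2p}<\infty$ and $n=\lceil\log N\rceil$, then $\operatorname{dist}(\hat{\mathbf w}^{(n)},\mathbb D)=O_P(N^{-1/2})$.*

*Proof.* See Appendix B. ∎

## 4. Investigation of spurious solutions of other schemes

### 4.1 General remark

The nonlinearity (1) ranges over an infinite family, and its derivative has unbounded variance. We now show that neither feature can simply be dropped.

Take two sources with a common symmetric law $\nu$. Put $\mathbf v=(\mathbf a_1+\mathbf a_2)/\sqrt2$, $\mathbf u=(\mathbf a_1-\mathbf a_2)/\sqrt2$, $Y=\mathbf v^{\mathsf T}\mathbf s$ and $Z=\mathbf u^{\mathsf T}\mathbf s$. Define
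$$\alpha(\nu)=\mathbb E_{\mathbf s}[g'(Y)-Yg(Y)],\qquad\beta(\nu)=\mathbb E_{\mathbf s}[g'(Y)(1-Z^2)].$$
By symmetry, $\boldsymbol h$ is odd and depends only on the odd part of $g$. Exchanging the sources shows that $\mathbb E_{\mathbf s}[g(Y)Z]=0$. Hence, at $\mathbf w=\mathbf v\cos\theta+\mathbf u\sin\theta$,
$$\mathbf v^{\mathsf T}\boldsymbol h=\alpha+o(1),\qquad\mathbf u^{\mathsf T}\boldsymbol h=\beta\theta+o(\theta)\qquad(\theta\to0).\tag{8}$$
In both settings below, dominated convergence justifies (8). For a fixed nonlinearity, $\mathbf v$ is an attractive fixed point when $|\beta|<|\alpha|$. This is the criterion of [3].

### 4.2 Finitely many nonlinearities

**Proposition 12.** *Let $g_1,\dots,g_k$ be $C^1$ nonlinearities with polynomially bounded derivatives. There is a symmetric non-Gaussian source law, with all moments finite, such that for each $g_l$ either $\boldsymbol h\equiv0$ or $\mathbf v$ is a spurious attractive fixed point.*

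*Proof.* See Appendix C. ∎

Every usable nonlinearity in the list then contracts a common neighborhood of $\pm\mathbf v$. No rule for switching among them, whether random or adaptive, can leave that neighborhood. In particular, no single such nonlinearity has the property in Theorem 9.

### 4.3 Nonlinearities of linear growth

By (2), the standard deviation of our $g'(y)$ is $O(|y|^{p-2})$, where $p-2>0$ may be arbitrarily small. The exponent zero, which corresponds to "tanh" and "Gauss", is impossible.

**Theorem 13.** *Replace (1) by any centered Gaussian process with $C^1$ paths and $\sup_y\mathbb E\,g'(y)^2<\infty$. There is a symmetric non-Gaussian source law, with all moments finite, for which one of the following holds:*

- *for every $\mathbf w$, $\boldsymbol h(\mathbf w)=0$ almost surely;*
- *the algorithm converges to the spurious solution $\pm\mathbf v$ with probability tending to one as $\mathbf w^{(0)}\to\mathbf v$.*

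*Proof.* See Appendix C. ∎

The law that produces the spurious solution is a nearly Gaussian signal contaminated by rare, large outliers.

### 4.4 Practical consideration

Wei [3] recommends a reliable first run of FastICA, followed by a run with an estimated optimal nonlinearity. He proposes "kurtosis" for the first run. Theorem 11 supplies a first run that needs no condition on cumulants.

The process (1) need not be simulated. Given the data, the update is a $d$-dimensional Gaussian vector. Its covariance is the Gram matrix in $H$ of the sample average of (4), so its entries are one-dimensional integrals. We have not analyzed quadrature errors or run simulations. The sample size needed in Theorem 11 depends on the sources, as it must when they are close to Gaussian.

## 5. Conclusion

When its nonlinearity is redrawn from (1) at each iteration, one-unit FastICA converges almost surely to a demixing vector, from almost every start, for all non-Gaussian sources with $p$ moments. Here $p$ may be arbitrarily close to $2$. Finite lists of nonlinearities cannot achieve this, and neither can centered Gaussian nonlinearities with $p=2$. We do not know whether the distribution-free bound of Theorem 10 extends to sources with different laws, or whether Theorem 9 has an analogue for symmetrical FastICA.

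## Appendix A. Proof of Theorem 10

Fix $j\ne k$, and put $D_n=\log|w_j^{(n)}/w_k^{(n)}|$ and $V_n=(2\sinh|D_n|)^{-\kappa}$. Let $z_n$ be the parameter of $h_j/h_k$ at $\mathbf w^{(n)}$.

Since $\eta_j=\eta_k$, the numbers $\sigma_j$ and $\sigma_k$ are norms of two dilates of one function, with the same weight. Lemma 2 gives
$$\big|\log|z_n|\big|\ge\lambda|D_n|.\tag{9}$$
Therefore
$$|z_n-1/z_n|\ge\big||z_n|-1/|z_n|\big|\ge2\sinh(\lambda|D_n|)\ge2\lambda\sinh|D_n| .$$
By Lemma 3, $\mathbb EV_{n+1}\le\rho\,\mathbb EV_n$ with $\rho=c_\kappa\lambda^{-\kappa}<1$. The initial ratio $w_j^{(0)}/w_k^{(0)}$ has parameter $\mathrm i$, so $\mathbb EV_0\le c_\kappa$. Markov's inequality gives
$$\mathbb P(|D_n|\le L)\le c_\kappa e^{\kappa L}\rho^n.\tag{10}$$

Next write $D_{l+1}=\log|z_l|+\zeta_l$. Lemma 3 with exponents $\pm1/2$ gives $\mathbb P(|\zeta_l|>u)\le3e^{-u/2}$. If $|\zeta_l|\le u$, then (9) implies
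$$|D_{l+1}|-\frac u{\lambda-1}\ge\lambda\Big(|D_l|-\frac u{\lambda-1}\Big).$$
Use this for $n\le l<2n$, and take $L=1+u/(\lambda-1)$ in (10). We obtain
$$\mathbb P(|D_{2n}|<\lambda^n)\le c_\kappa e^{\kappa+\kappa u/(\lambda-1)}\rho^n+3ne^{-u/2}.$$
If $u$ is a sufficiently small multiple of $n$, the right side is at most $Ce^{-cn}$, with constants depending only on $p$.

Take a union bound over the pairs. Outside an event of probability at most $Cd^2e^{-cn}$, every coordinate other than the largest is at most $\exp(-\lambda^n)$ times the largest, in absolute value. The distance to $\mathbb D$ is then at most $\sqrt d\exp(-\lambda^n)$. ∎

## Appendix B. Proof of Theorem 11

Given the data, the empirical update has coordinates $W(\hat\xi_j(\mathbf w))$, where $\hat\xi(\mathbf w)$ is the sample average of $\Xi(\mathbf w,\mathbf C_N^{-1/2}(\mathbf x-\bar{\mathbf x}))$. Put
$$\Delta_N=\sup_{\mathbf w\in\mathcal S}\max_j\|\hat\xi_j(\mathbf w)-\xi_j(\mathbf w)\|_H .$$

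*Bounds on $\Delta_N$.* Let $\Theta$ be the compact convex set of triples $\vartheta=(\mathbf w,\mathbf M,\mathbf b)$ with $\|\mathbf w\|\le1$, $\|\mathbf M\|\le2$ and $\|\mathbf b\|\le1$. Write $X=1+\|\mathbf x\|$. Differentiating (4) shows that $\Xi(\mathbf w,\mathbf M(\mathbf x-\mathbf b))(t)$ and its gradient in $\vartheta$ are bounded by
$$L(t,\mathbf x)=CtX^2\min(tX,1).$$
As in (2), $\|L(\cdot,\mathbf x)\|_H\le CX^p$.

The strong law of large numbers holds for integrable random elements of a separable Banach space. We apply it in $C(\Theta;H^d)$. The limit is Lipschitz in $\vartheta$, and $(\mathbf C_N^{-1/2},\bar{\mathbf x})\to(\mathbf I,0)$ almost surely. Hence $\Delta_N\to0$ almost surely.

For the rate we use the following consequence of [13, Theorem 2.14.1]. If scalar functions satisfy $|f_\vartheta|\le L$ and $|f_\vartheta-f_{\vartheta'}|\le L\|\vartheta-\vartheta'\|$ on $\Theta$, then their sample averages $\bar f_\vartheta$ satisfy
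$$\mathbb E\sup_\vartheta|\bar f_\vartheta-\mathbb Ef_\vartheta|^2\le C_\Theta\,\mathbb EL^2/N .$$
Apply this for each $t$, and integrate against $m(t)\,dt$. The resulting bound is $C\,\mathbb EX^{2p}/N$. Since $2p>4$, the hypothesis of (b) also makes the centering and whitening errors $O_P(N^{-1/2})$. So in that case $\Delta_N=O_P(N^{-1/2})$.

*Part (a).* The empirical covariance of the update converges uniformly to $\boldsymbol\Sigma$. Along the population chain, the update is almost surely nonzero. By induction on $n$ and the continuous mapping theorem, $\hat{\mathbf w}^{(n)}$ converges in law to $\mathbf w^{(n)}$ for each fixed $n$. Now apply Theorem 9.

*Part (b).* For $k\in\mathcal I$, let $U_k(\mathbf w)=\sum_{l\ne k}|w_l/w_k|^{1/2}$. The empirical standard deviations differ from the $\sigma_l$ by at most $\Delta_N$. The proof of Lemma 8(a) therefore gives $u_0>0$ such that, conditionally on data with $\Delta_N$ small enough,
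$$\mathbb E\,U_k(\hat{\mathbf w}^+)\le\tfrac12U_k(\hat{\mathbf w})+C\Delta_N^{1/2}\qquad\text{whenever }U_k(\hat{\mathbf w})<u_0.\tag{11}$$

Let $\varepsilon\in(0,1)$. By (a), there is $n_0$ such that, for large $N$, with probability at least $1-\varepsilon$ we have $U_k(\hat{\mathbf w}^{(n_0)})<\varepsilon u_0$ for some $k\in\mathcal I$. Stop the chain when this $U_k$ reaches $u_0$. By (11), the conditional probability of stopping by time $n$ is at most $\varepsilon+Cn\Delta_N^{1/2}$, and
$$\mathbb E\big[U_k(\hat{\mathbf w}^{(n)});\text{ not stopped}\big]\le2^{n_0-n}u_0+C\Delta_N^{1/2}.$$
For $n=\lceil\log N\rceil$, the first bound is $\varepsilon+o_P(1)$ and the second is $O_P(N^{-1/4})$. Since $\operatorname{dist}(\cdot,\mathbb D)\le U_k^2$ and $\varepsilon$ is arbitrary, Markov's inequality proves (b). ∎

## Appendix C. Proofs of Proposition 12 and Theorem 13

### C.1 Perturbations of a Gaussian law

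Let $\gamma$ be the centered Gaussian law with variance $a^2$, and let $D\ge2$. Call $Q$ *admissible* if it is bounded, even, and orthogonal in $L^2(\gamma)$ to the polynomials of degree at most $D$. The admissible functions form a dense subspace of the closed span of the even Hermite polynomials of degree greater than $D$. For small $\varepsilon$, the measure $\nu_\varepsilon=(1+\varepsilon Q)\gamma$ is a symmetric law with the same moments as $\gamma$ up to order $D$.

Let $g$ be a $C^1$ function with polynomially bounded derivative, and let $G'=g$. Write $G_n$ and $Q_n$ for the coefficients in the orthonormal Hermite basis of $L^2(\gamma)$. Both $\alpha(\nu_\varepsilon)$ and $\beta(\nu_\varepsilon)$ are quadratic polynomials in $\varepsilon$. Their derivatives $\dot\alpha,\dot\beta$ at $0$ satisfy
$$\dot\alpha-\dot\beta=\sum_n2^{1-n/2}n(n-2)G_nQ_n,\tag{12}$$
and, if $a=1$,
$$\dot\alpha=-\sum_n2^{1-n/2}n\,G_nQ_n,\qquad\dot\beta=-\sum_n2^{1-n/2}n(n-1)G_nQ_n.\tag{13}$$

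To see this, let $\mathbf w$ be a unit vector. By Mehler's formula, the coefficient of $\varepsilon$ in $\mathbb E\,G(\mathbf w^{\mathsf T}\mathbf s)$ is $\sum_nG_nQ_n(w_1^n+w_2^n)$. The second derivative of $\mathbb E\,G(\mathbf w^{\mathsf T}\mathbf s)$ along the circle at $\mathbf v$ is $\alpha-\beta$. Termwise differentiation gives (12). If $a=1$, the function $g'(y)-yg(y)$ has Hermite coefficients $-nG_n$. This gives $\dot\alpha$, and then (12) gives $\dot\beta$.

### C.2 Proof of Proposition 12

Take $a=1$. By Section 4.1 we may suppose that each $g_l$ is odd, with an even primitive $G^l$. Choose $D$ at least as large as the degree of every $G^l$ that is a polynomial. For these nonlinearities, $\boldsymbol h$ is the same under $\nu_\varepsilon$ as under $\gamma$, so $\boldsymbol h\equiv0$. Discard them. If none remain, any nonzero admissible $Q$ will do.

Each remaining sequence $(G_n^l)_{n>D}$ has infinitely many nonzero terms. For $b\in(0,1)$, let $\mathcal Q_b$ be the space of admissible $Q$ such that $\dot\beta_l=b\,\dot\alpha_l$ for every $l$.

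Suppose that some $\dot\alpha_l$ vanishes on $\mathcal Q_b$. Then it is a linear combination of the functionals $\dot\beta_j-b\,\dot\alpha_j$. By (13), the sequence
$$\big(G_n^l/(n-1-b)\big)_{n>D}$$
lies in the span of the sequences $(G_n^j)_{n>D}$. For distinct values of $b$ the displayed sequences are linearly independent, because a nonzero rational function of $n$ has finitely many zeros. So this happens for only finitely many $b$.

Choose any other $b\in(0,1)$. A real vector space is not a finite union of proper subspaces. Hence some $Q\in\mathcal Q_b$ has $\dot\alpha_l\ne0$ for all $l$. Since $\alpha_l(\gamma)=\beta_l(\gamma)=0$, we get $|\beta_l(\nu_\varepsilon)|<|\alpha_l(\nu_\varepsilon)|$ for all $l$ and all small $\varepsilon\ne0$. ∎

### C.3 Proof of Theorem 13

Regard $g(y)$, $g'(y)$, $\alpha$ and $\beta$ as elements of the Hilbert space generated by the Gaussian process. In Steps 1 and 2, $\mathbb E$ does not average over this process. The map $y\mapsto g'(y)$ is bounded and continuous in norm. We may suppose that $g$ is odd, so that $\|g(y)\|\le C|y|$. If $g'$ is constant, then $\boldsymbol h\equiv0$ for every symmetric source law. Suppose that it is not constant.

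*Step 1: the bulk.* Let $X_M$ be a symmetric variable with $\log|X_M|$ uniform on $[\log M,2\log M]$, and put $b_M=\mathbb E\,g'(X_M/\sqrt2)$. These vectors are bounded. So along some sequence $M\to\infty$ they converge weakly to a vector $b$.

Let $k_a$ be the mean of $g'$ under the centered Gaussian law of variance $a^2$. Since $g'$ is even and not constant, uniqueness of the Laplace transform shows that $k_a$ is not constant on $0<a<1$. Fix $a\in(0,1)$ with $e:=k_a-b\ne0$, and put $\chi=1-a^2$.

The even scalar function $\langle g'(\cdot),e\rangle$ is not constant, since otherwise $\|e\|^2=\langle k_a,e\rangle-\lim\langle b_M,e\rangle=0$. By (12) with $D=2$, there is an admissible $Q$ with $\langle\dot\alpha-\dot\beta,e\rangle>0$. Gaussian integration by parts gives $\alpha(\gamma)=\beta(\gamma)=\chi k_a$. Therefore, for $\nu=\nu_\varepsilon$ and small $\varepsilon>0$,
$$\Gamma:=\big\langle\alpha(\nu)-\beta(\nu),\ \alpha(\nu)+\beta(\nu)-2\chi b\big\rangle=2\chi\varepsilon\langle\dot\alpha-\dot\beta,e\rangle+O(\varepsilon^2)>0 .$$
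Fix such an $\varepsilon$.

*Step 2: the outliers.* Define the source law
$$\nu^M(dx)=(1-\pi_M)\,\nu(dx)+\chi_M\,x^{-2}\,\mathbb P(X_M\in dx),$$
where $\chi_M=\chi/(1-a^2\mathbb EX_M^{-2})$ and $\pi_M=\chi_M\mathbb EX_M^{-2}$. For large $M$ this is a symmetric law with variance one and all moments finite. Moreover $\chi_M\to\chi$ and $\pi_M\to0$.

Split $\alpha(\nu^M)$ and $\beta(\nu^M)$ according to the number of sources drawn from the second component. Both integrands have norm at most $C(1+s_1^2+s_2^2)$, so two outliers contribute $O(\pi_M)$. One outlier contributes, respectively,
$$-\chi\,\mathbb E\frac{g(X_M/\sqrt2)}{X_M/\sqrt2}+o(1)\qquad\text{and}\qquad-\chi\,\mathbb E\,g'\Big(\frac{X_M+s}{\sqrt2}\Big)+o(1),$$
where $s\sim\nu$ is independent of $X_M$.

Both expectations equal $b_M+o(1)$ in norm. For the first, use
$$g'(y)-\frac{g(y)}y=y\,\frac d{dy}\frac{g(y)}y .$$
Since $g(y)/y$ is bounded, the log-uniform average of this difference is $O(1/\log M)$. For the second, the total variation distance between the laws of $X_M+s$ and $X_M$ is $O(1/M)$. Hence
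$$\alpha(\nu^M)=\alpha(\nu)-\chi b_M+o(1),\qquad\beta(\nu^M)=\beta(\nu)-\chi b_M+o(1).$$
Along our sequence, $\|\alpha(\nu^M)\|^2-\|\beta(\nu^M)\|^2\to\Gamma>0$. Fix $M$ with $\|\beta(\nu^M)\|<\|\alpha(\nu^M)\|$. Since $\alpha(\nu^M)\neq0$, this law is not Gaussian.

*Step 3: attraction.* Let $t=\mathbf u^{\mathsf T}\mathbf w/\mathbf v^{\mathsf T}\mathbf w$. Its next value is $t^+=\mathbf u^{\mathsf T}\boldsymbol h/\mathbf v^{\mathsf T}\boldsymbol h$. The expansions (8) hold in norm. So there are $\rho<1$ and $t_0>0$ such that the parameter of $t^+$ has modulus at most $\rho|t|$ whenever $|t|\le t_0$.

Choose $\kappa>0$ so small that $c_\kappa\rho^\kappa<1$. Lemma 3 gives $\mathbb E|t^+|^\kappa\le c_\kappa\rho^\kappa|t|^\kappa$ for $|t|\le t_0$. Started from $t$, the chain therefore leaves $[-t_0,t_0]$ with probability at most $|t/t_0|^\kappa$. If it never leaves, it converges to $0$ almost surely. ∎
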